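\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\sf E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{A Universal Lower Bound on the Network Failure Probability
from the Cut-Set Weight Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the edges of a connected graph fail independently with probability
$\epsilon$, let $P_f$ be the probability that the graph becomes unconnected,
and let $W$ be the weight enumerator of its cut space, evaluated at $\epsilon$.
The upper bound of Yano and Wadayama is an ensemble average of the union bound
$P_f\le W-1$. We prove the converse $P_f\ge 1-W^{-1/24}$ for every graph and
every $\epsilon$. We also prove $P_f\le 1-W^{-6}$ whenever each nonempty
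cut-set fails with probability at most $1/2$. Under this condition, the cut-set
weight distribution therefore determines the reliability $1-P_f$ up to a
constant power, even when the reliability is exponentially small. Two examples
mark the limits of this result. Simple graphs with the same input-output weight
distribution can have reliabilities that differ by a constant power. For LDGM
codes with column weight at most 3, instead of 2, the erasure failure
probability can tend to zero while $W$ tends to infinity.
\end{abstract}

\section{Introduction}
\subsection{Background}

In the all-terminal network reliability problem, each edge of a graph $G$ with
$k$ vertices and $n$ edges fails independently with probability $\epsilon$.
The {\em network failure probability} $P_f(G,\epsilon)$ is the probability that
the surviving edges do not connect all vertices, and
$R(G,\epsilon)=1-P_f(G,\epsilon)$ is the {\em reliability}. Exact evaluation is
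$\#{\cal P}$-hard \cite{PB}. Randomized approximation schemes were given by
Karger \cite{K99} for $P_f$ and by Guo and Jerrum \cite{GJ} for $R$.

Yano and Wadayama \cite{YW} approached the problem by regarding the cut space
of $G$ as a low-density generator matrix (LDGM) code with column weight 2. Let
$B_v(G)$ be the number of cut-sets of size $v$ in a connected graph, and let
$W(G,\epsilon)=\sum_{v\ge0}B_v(G)\epsilon^v$. Their bounds for a random graph
ensemble rest on the inequalities
\begin{equation}\label{eq:YW}
\sum_{v\ge1}B_v(G)\epsilon^v(1-\epsilon)^{n-v}
\le P_f(G,\epsilon)\le W(G,\epsilon)-1 .
\end{equation}
The two sides can be very far apart. The left side is at most
$2^{k-1}\max\{\epsilon,1-\epsilon\}^n$, so for fixed $\epsilon$ it vanishes as
$n/k$ grows, whatever the value of $P_f$.\footnote{The ensemble form of the
lower bound, \cite[Theorem 2]{YW}, also needs a correction for unconnected
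graphs: for $k=4$ and $n=1$, its right side equals $4\epsilon$. We do not use
it.} The right side is useless once $W\ge2$.

The union bound is known to be accurate when failure is sufficiently rare. Let
$\lambda$ be the size of a minimum cut. Karger \cite{K99} and Harris and
Srinivasan \cite{HS} analyzed the range $\epsilon^\lambda\le k^{-2-\Omega(1)}$.
Karger's phase transition theorem \cite{K20} reaches further. In the form given
in \cite[Lemma 2.1]{CHLP}, it states that $P_f\ge(1-1/\log k)(W-1)$ for all
$\epsilon$ below a threshold at which $P_f=k^{-O(1/\log\log k)}$. These results
do not describe the reliability when $W$ is large.

Other inequalities allow large $W$ but change the edge failure probability.
The comparison inequality for the random-cluster model
\cite[Theorem 3.21]{Gr} implies
$R(G,\epsilon)\le 1/W(G,\epsilon/(2-\epsilon))$. Samorodnitsky's inequality
\cite{Sa,HSS} bounds $\ln W$, for any binary linear code, by the expected rank
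deficiency at a larger erasure probability. Such a change is costly, because
multiplying $\epsilon$ by a constant can multiply $\ln W$ by a factor
exponential in $\lambda$.

\subsection{Main contributions}

Our main result is a lower bound at the same value of $\epsilon$. Theorem
\ref{thm:lower} states that every graph and every $0<\epsilon<1$ satisfy
\begin{equation}\label{eq:main}
P_f(G,\epsilon)\ge 1-W(G,\epsilon)^{-e/64}\ge 1-W(G,\epsilon)^{-1/24}.
\end{equation}
Theorem \ref{thm:upper} gives an upper bound of the same shape. Together they
show that, if $G$ is connected and $\epsilon^\lambda\le1/2$, then
\begin{equation}\label{eq:two}
W(G,\epsilon)^{-6}\le R(G,\epsilon)\le W(G,\epsilon)^{-1/24}.
\end{equation}
Thus the union bound remains informative far beyond the point where it exceeds
one. Under the same assumptions, $\ln(1/R)$ is also within absolute constant
factors of the expected number of components minus one, and of the variance of
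the number of components. We know of no earlier bound $R\le W^{-c}$ with an
absolute constant $c>0$.

Section \ref{sec:tight} shows what cannot be improved. The exponent in
(\ref{eq:main}) cannot be raised to $0.69$. No function of the cut-set weight
distribution, or of the finer input-output weight distribution used in
\cite{YW}, determines $\ln(1/R)$ within a factor $1+o(1)$ on large graphs.
Finally, (\ref{eq:main}) fails with every positive exponent if columns of
weight 3 are allowed in the generator matrix.

The proof of (\ref{eq:main}) compares two biased failure patterns. One follows
the random-cluster measure of Fortuin and Kasteleyn \cite{FK}, whose
normalizing constant is $W$. The other is conditioned on connectivity, and its
normalizing constant is $R$. We couple them edge by edge and use the chain rule
for relative entropy, an idea due to Marton \cite{Ma}. The new step is to count
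only the edges that join different components of the first pattern. The
conditional probability that an edge does so is exactly proportional to its
bias, and this removes all dependence on $k$, $\lambda$ and $\epsilon$.

\section{Preliminaries}
\subsection{Failure model}

Graphs are finite and may have loops and parallel edges. The edges of $G$ are
numbered $1,\ldots,n$, and $0<\epsilon<1$. For $S\subseteq V(G)$, the cut-set
$\partial S$ consists of the edges with exactly one end in $S$. For $k\ge2$,
$\lambda$ is the minimum of $|\partial S|$ over
$\emptyset\ne S\ne V(G)$.

A {\em failure pattern} is a vector $x\in\{0,1\}^n$, where $x_i=1$ means that
edge $i$ fails. We write $x_{<i}=(x_1,\ldots,x_{i-1})$. The {\em components of
$x$} are the vertex sets of the components of the surviving spanning subgraph,
and $N(x)$ is their number minus one. Let $\mu$ be the law of a pattern $X$
with independent coordinates of mean $\epsilon$. Then
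$R(G,\epsilon)=\mu(N=0)$. We omit the arguments $G$ and $\epsilon$ when they
are clear.

Let $N_i(x)$ be the value of $N$ after $x_i$ is set to $0$. Let $J_i(x)=1$ if
the ends of edge $i$ are not connected by surviving edges other than $i$, and
$J_i(x)=0$ otherwise. Both functions are nondecreasing, neither depends on
$x_i$, and
\begin{equation}\label{eq:split}
N(x)=N_i(x)+x_iJ_i(x).
\end{equation}
Edge $i$ is {\em crossing} in $x$ if its ends lie in different components of
$x$, that is, if $x_iJ_i(x)=1$.

\subsection{Cut-set weight enumerator}

\begin{definition}
The {\em input-output weight distribution} $A_{u,v}(G)$ is the number of sets
$S\subseteq V(G)$ with $|S|=u$ and $|\partial S|=v$. The {\em cut-set weight
enumerator} is
\[
W(G,\epsilon)=\frac12\sum_{u=0}^k\sum_{v=0}^nA_{u,v}(G)\epsilon^v .
\]
\end{definition}

For connected $G$ this equals $\sum_vB_v(G)\epsilon^v$. The upper bound in
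\cite[Theorem 1]{YW} is exactly the ensemble average of $W-1$. We use the
following classical identity \cite{FK}.

\begin{lemma}\label{lem:FK}
For every graph, $W(G,\epsilon)=\E_\mu[2^N]$.
\end{lemma}
\begin{IEEEproof}
All edges of $\partial S$ fail if and only if $S$ is a union of components.
There are $2^{N+1}$ such sets, and their expected number is
$\sum_S\epsilon^{|\partial S|}=2W$.
\end{IEEEproof}

\subsection{Basic inequalities}

Let $D(P\|Q)$ denote relative entropy in natural units, and let
\[
d(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.
\]
We use four standard facts.
\begin{itemize}
\item[(a)] If $Q$ is a product measure on $\{0,1\}^n$ with means $\theta_i$,
then $D(P\|Q)=\sum_i\E_P[d(P(x_i=1\mid x_{<i})\|\theta_i)]$. By convexity of
$d$, conditioning a term on further random variables cannot decrease it.
\item[(b)] If $P$ is supported on a set ${\cal A}$, then
$D(P\|Q)\ge-\ln Q({\cal A})$.
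\item[(c)] For any function $f$, $\E_P[f]\le D(P\|Q)+\ln\E_Q[e^f]$.
\item[(d)] (Harris's inequality \cite{Ha}.) If $f$ and $g$ are nondecreasing,
then $\E_\mu[fg]\ge\E_\mu[f]\E_\mu[g]$. The inequality is reversed if $g$ is
nonincreasing instead.
\end{itemize}

\begin{lemma}\label{lem:scalar}
For $0\le z\le\epsilon<y<1$,
\begin{align}
\frac{y-\epsilon}{1-\epsilon}\,\ln\frac y\epsilon
&\le 2\,d(y\|\epsilon),\label{eq:s1}\\
\frac{y-\epsilon}{1-\epsilon}\;
d\Bigl(\frac zy\Big\|\frac\epsilon y\Bigr)
&\le d(z\|\epsilon).\label{eq:s2}
\end{align}
\end{lemma}
\begin{IEEEproof}
As functions of $y$, both sides of (\ref{eq:s1}) vanish at $y=\epsilon$, and so
do their first derivatives. Their second derivatives satisfy
\[
\frac1{1-\epsilon}\Bigl(\frac1y+\frac\epsilon{y^2}\Bigr)
\le\frac2{y(1-\epsilon)}\le\frac2{y(1-y)} .
\]
As functions of $z$, both sides of (\ref{eq:s2}) vanish at $z=\epsilon$, and so
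do their first derivatives. For $0<z\le\epsilon$, their second derivatives
satisfy
\[
\frac{y-\epsilon}{(1-\epsilon)z(y-z)}\le\frac1{z(1-z)},
\]
because $(1-\epsilon)(y-z)-(y-\epsilon)(1-z)=(1-y)(\epsilon-z)\ge0$. The case
$z=0$ follows by continuity.
\end{IEEEproof}

The next lemma is a case of the bound of Lomonosov and Polesskii \cite{LP}. We
include a proof.

\begin{lemma}\label{lem:LP}
Let each edge $i$ of a graph $H$ fail independently with probability
$\theta_i$, and fix a vertex $r$. The probability that the surviving subgraph
is connected is at most
\[
\prod_{s\in V(H)\setminus\{r\}}
\Bigl(1-\prod_{i\in\partial\{s\}}\theta_i\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
For each pair $(s,i)$ with $i\in\partial\{s\}$, take an independent coin that
fails with probability $\theta_i$. Initially only $r$ is reached. While some
untested edge $i$ joins a reached vertex to an unreached vertex $s$, test the
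first such edge with the coin $(s,i)$, and declare $s$ reached if the coin does
not fail. Each edge is tested at most once, with a fresh coin. Hence the final
reached set has the law of the component of $r$. If all vertices are reached,
then every $s\ne r$ owns a coin that did not fail. These events are
independent, and their probabilities are the stated factors.
\end{IEEEproof}

\section{Coupling of biased failure patterns}\label{sec:coupling}

In this section $G$ is connected. We define a quantity $\Phi$, bound it from
below in terms of $W$, and bound it from above in terms of $R$.

\subsection{Construction of the coupling}

By Lemma \ref{lem:FK}, the formulas
\[
\nu(x)=\frac{\mu(x)2^{N(x)}}{W},\qquad
\rho(x)=\frac{\mu(x)\I[N(x)=0]}{R}
\]
define probability measures, where $\I[\cdot]$ is the indicator function. They
satisfy
\begin{equation}\label{eq:KL}
D(\nu\|\mu)=(\ln2)\,\E_\nu[N]-\ln W,\qquad D(\rho\|\mu)=\ln\frac1R .
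\end{equation}
For prefixes of positive probability, put
\[
y_i(x_{<i})=\nu(x_i=1\mid x_{<i}),\qquad
z_i(x_{<i})=\rho(x_i=1\mid x_{<i}).
\]

\begin{lemma}\label{lem:cross}
We have $0\le z_i\le\epsilon\le y_i<1$ and
\[
\nu(\text{edge $i$ is crossing}\mid x_{<i})
=\frac{2(y_i-\epsilon)}{1-\epsilon}.
\]
\end{lemma}
\begin{IEEEproof}
Condition first on all coordinates other than $x_i$, and use (\ref{eq:split}).
If $J_i=0$, edge $i$ fails with probability $\epsilon$ under both measures. If
$J_i=1$, it fails with probability $0$ under $\rho$ and with probability
$2\epsilon/(1+\epsilon)$ under $\nu$. Averaging gives the inequalities. With
$\phi=\nu(J_i=1\mid x_{<i})$, it also gives
\[
y_i-\epsilon=\phi\,\frac{\epsilon(1-\epsilon)}{1+\epsilon},\qquad
\nu(x_iJ_i=1\mid x_{<i})=\phi\,\frac{2\epsilon}{1+\epsilon},
\]
and the identity follows.
\end{IEEEproof}

Let $U_1,\ldots,U_n$ be independent and uniform on $[0,1]$. Define recursively
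\[
Y_i=\I[U_i<y_i(Y_{<i})],\qquad X_i=\I[U_i<\epsilon],\qquad
Z_i=\I[U_i<z_i(Z_{<i})].
\]
From now on, $y_i$ and $z_i$ stand for $y_i(Y_{<i})$ and $z_i(Z_{<i})$. The
patterns $Y,X,Z$ have laws $\nu,\mu,\rho$, respectively, and $Z\le X\le Y$.

Let $K$ be the set of edges that are crossing in $Y$. Given $U_{<i}$, the
remaining coordinates of $Y$ have law $\nu(\cdot\mid Y_{<i})$. Lemma
\ref{lem:cross} therefore gives
\begin{equation}\label{eq:cross}
\Pr(i\in K\mid U_{<i})=\frac{2(y_i-\epsilon)}{1-\epsilon}.
\end{equation}
In particular, $y_i>\epsilon$ for all $i\in K$, almost surely.

We also need to condition on the whole of $Y$. An event $\{Y=x\}$ confines each
$U_i$ to an interval determined by $x$. Hence, given $Y$, the variables $U_i$
are independent, and $U_i$ is uniform on $[0,y_i)$ if $Y_i=1$. It follows that,
given $Y$, the restriction $X_K$ has the product law $\tau_Y$ with means
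$\epsilon/y_i$, $i\in K$. It also follows that
\begin{equation}\label{eq:Z}
\Pr(Z_i=1\mid Y,Z_{<i})=z_i/y_i\qquad(i\in K).
\end{equation}

Fix a root vertex of $G$. Let ${\cal S}$ be the set of the $N(Y)$ components of
$Y$ that do not contain the root. Define
\[
a(S)=\sum_{i\in\partial S}\ln\frac{y_i}\epsilon\quad(S\in{\cal S}),\qquad
\Phi=\E\Bigl[\sum_{S\in{\cal S}}e^{-a(S)}\Bigr].
\]
Thus $e^{-a(S)}$ is the probability under $\tau_Y$ that all of $\partial S$
fails.

\subsection{Lower bound on $\Phi$}

\begin{lemma}\label{lem:Philow}
We have $\Phi\ge\frac e{32}\ln W$.
\end{lemma}
\begin{IEEEproof}
Each edge of $K$ lies in $\partial S$ for at most two sets $S\in{\cal S}$, and
no other edge lies in any of them. Since $y_i$ is determined by $U_{<i}$,
\begin{align*}
\E\Bigl[\sum_{S\in{\cal S}}a(S)\Bigr]
&\le2\sum_{i=1}^n\E\Bigl[\I[i\in K]\ln\frac{y_i}\epsilon\Bigr]
=4\sum_{i=1}^n\E\Bigl[\frac{y_i-\epsilon}{1-\epsilon}
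 \ln\frac{y_i}\epsilon\Bigr]\\
&\le8\sum_{i=1}^n\E[d(y_i\|\epsilon)]=8D(\nu\|\mu).
\end{align*}
The last three steps use (\ref{eq:cross}), (\ref{eq:s1}) and fact (a), in that
order. The tangent to $e^{-a}$ at $a=8\ln2-1$ gives
$e^{-a}\ge\frac e{256}(8\ln2-a)$ for all real $a$. Summing over ${\cal S}$ and
using (\ref{eq:KL}), we obtain
\[
\Phi\ge\frac e{256}\bigl(8(\ln2)\E_\nu[N]-8D(\nu\|\mu)\bigr)
=\frac e{32}\ln W .
\]
\end{IEEEproof}

\subsection{Upper bounds on $\Phi$}

\begin{lemma}\label{lem:Phiup}
We have $\Phi\le\E_\mu[N]$ and $\Phi\le2\ln(1/R)$.
\end{lemma}
\begin{IEEEproof}
Let $S\in{\cal S}$. Since $X\le Y$, the set $S$ is connected in $X$. If all of
$\partial S$ fails in $X$, then $S$ is a component of $X$ that avoids the root.
Given $Y$, this has probability $e^{-a(S)}$, which proves the first inequality.

For the second inequality, fix $Y$. Let $H$ be the graph whose vertices are the
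components of $Y$ and whose edge set is $K$. Let $P_Y$ be the conditional law
of $Z_K$. The pattern $Z$ leaves $G$ connected, so $Z_K$ leaves $H$ connected.
By fact (b) and Lemma \ref{lem:LP},
\begin{equation}\label{eq:Dlow}
D(P_Y\|\tau_Y)\ge-\ln\tau_Y(H\text{ stays connected})
\ge-\sum_{S\in{\cal S}}\ln\bigl(1-e^{-a(S)}\bigr)
\ge\sum_{S\in{\cal S}}e^{-a(S)} .
\end{equation}
Now apply fact (a) to $P_Y$, and condition the term of edge $i$ on all of
$Z_{<i}$. By (\ref{eq:Z}),
\begin{equation}\label{eq:Dup}
D(P_Y\|\tau_Y)\le
\E\Bigl[\sum_{i\in K}d\Bigl(\frac{z_i}{y_i}\Big\|\frac\epsilon{y_i}\Bigr)
\Bigm|Y\Bigr].
\end{equation}
Let $\Delta_i=d(z_i/y_i\|\epsilon/y_i)$ if $y_i>\epsilon$, and $\Delta_i=0$
otherwise. This variable is determined by $U_{<i}$. Averaging (\ref{eq:Dlow})
and (\ref{eq:Dup}) over $Y$ gives
\[
\Phi\le\sum_{i=1}^n\E\bigl[\I[i\in K]\Delta_i\bigr]
=2\sum_{i=1}^n\E\Bigl[\frac{y_i-\epsilon}{1-\epsilon}\Delta_i\Bigr]
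\le2\sum_{i=1}^n\E[d(z_i\|\epsilon)]=2D(\rho\|\mu).
\]
The last three steps use (\ref{eq:cross}), (\ref{eq:s2}) and fact (a). By
(\ref{eq:KL}), the right side is $2\ln(1/R)$.
\end{IEEEproof}

\section{Number of components}

This section prepares the upper bound on $P_f$. We assume that $G$ is connected
and $k\ge2$, and put $\delta=\epsilon^\lambda$. Expectations without a
subscript are taken under $\mu$. Let $\bar N$ and $\sigma^2$ be the mean and
the variance of $N$.

Put $\pi_i=\E[J_i\mid X_{<i}]$. This is a nondecreasing function of $X_{<i}$,
and $\E[\pi_iJ_i]=\E[\pi_i^2]$. By (\ref{eq:split}), the martingale
differences of $N$ are $(X_i-\epsilon)\pi_i$. Therefore
\begin{equation}\label{eq:mart}
N-\bar N=\sum_{i=1}^n(X_i-\epsilon)\pi_i,\qquad
\sigma^2=\epsilon(1-\epsilon)\sum_{i=1}^n\E[\pi_i^2].
\end{equation}
Both lemmas below apply Harris's inequality to the derivative of a Laplace
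transform, as in the proof of Janson's inequality \cite{Ja}.

\subsection{Comparison with the weight enumerator}

\begin{lemma}\label{lem:Wvar}
We have $\ln W\ge(\ln2)\bar N+(\ln2-\frac12)\sigma^2$.
\end{lemma}
\begin{IEEEproof}
Let $t\ge0$. Averaging over $X_i$, and then using fact (d) and $N_i+J_i\ge N$,
we obtain
\begin{align*}
\E[(X_i-\epsilon)\pi_ie^{tN}]
&=\epsilon(1-\epsilon)(1-e^{-t})\,\E[\pi_iJ_ie^{t(N_i+J_i)}]\\
&\ge\epsilon(1-\epsilon)(1-e^{-t})\,\E[\pi_i^2]\,\E[e^{tN}].
\end{align*}
By (\ref{eq:mart}), summation over $i$ gives
\[
\frac{d}{dt}\ln\E[e^{tN}]\ge\bar N+(1-e^{-t})\sigma^2 .
\]
Integrate over $0\le t\le\ln2$ and apply Lemma \ref{lem:FK}.
\end{IEEEproof}

\subsection{Comparison with the reliability}

\begin{lemma}\label{lem:Rvar}
We have $\sigma^2\ge(1-\delta)\bar N/2$ and
\[
\ln\frac1R\le\frac43\,\bar N\ln\frac8{1-\delta}+\frac{e-1}3\,\sigma^2 .
\]
\end{lemma}
\begin{IEEEproof}
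Let $S\ne V(G)$ be a component of $X$, with
$\partial S=\{i_1<\cdots<i_v\}$. Then $v\ge\lambda$, and all these edges have
failed. Any continuation of $X_{<i_l}$ in which $i_{l+1},\ldots,i_v$ fail has
$J_{i_l}=1$. Hence $\pi_{i_l}\ge\epsilon^{v-l}$, and
\[
(1-\epsilon)\sum_{i\in\partial S}\pi_i\ge1-\epsilon^v\ge1-\delta .
\]
Each crossing edge borders two components, so every pattern satisfies
\begin{equation}\label{eq:point}
(1-\delta)N\le2(1-\epsilon)\sum_{i=1}^n\pi_iX_iJ_i .
\end{equation}
Taking expectations and using (\ref{eq:mart}) proves the first claim.

Write $\Lambda=\ln(1/R)$, which is finite. For $t\ge0$, let
$\mu_t(x)=\mu(x)e^{-tN(x)}/\E[e^{-tN}]$, and let $\E_t$ denote expectation
under $\mu_t$. As $t$ grows, $\E[e^{-tN}]$ decreases from $1$ to $R$. Thus
\begin{equation}\label{eq:int}
\Lambda=\int_0^\infty\E_t[N]\,dt,\qquad
D(\mu_t\|\mu)=-t\E_t[N]-\ln\E[e^{-tN}]\le\Lambda .
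\end{equation}
Fact (d) gives $\E_t[N]\le\bar N$. We need a better estimate for large $t$.

Put $b_i=\epsilon\E[\pi_i^2]$, so that $0\le b_i\le1$ and
$(1-\epsilon)\sum_ib_i=\sigma^2$. By (\ref{eq:split}) and fact (d),
\[
(1-\epsilon)\E_t[\pi_iX_iJ_i]
=\frac{(1-\epsilon)\epsilon e^{-t}\,\E[\pi_iJ_ie^{-tN_i}]}{\E[e^{-tN}]}
\le e^{-t}b_i\,\frac{(1-\epsilon)\E[e^{-tN_i}]}{\E[e^{-tN}]}
=e^{-t}b_i\,\E_t[1-X_i].
\]
The function $f=\sum_ib_i(1-X_i)$ satisfies
\[
\ln\E[e^f]=\sum_{i=1}^n\ln\bigl(1+(1-\epsilon)(e^{b_i}-1)\bigr)
\le(e-1)\sigma^2 .
\]
Hence $\E_t[f]\le\Lambda+(e-1)\sigma^2$, by fact (c) and (\ref{eq:int}).
Combining these estimates with (\ref{eq:point}) yields
\[
\E_t[N]\le\frac{2e^{-t}}{1-\delta}\bigl(\Lambda+(e-1)\sigma^2\bigr).
\]
Let $t_0=\ln(8/(1-\delta))$. In the integral (\ref{eq:int}), use this estimate
for $t\ge t_0$ and use $\E_t[N]\le\bar N$ for $t<t_0$. The result is
\[
\Lambda\le t_0\bar N+\tfrac14\bigl(\Lambda+(e-1)\sigma^2\bigr),
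\]
which rearranges to the second claim.
\end{IEEEproof}

\section{Bounds on network failure probability}
\subsection{Upper bound on network failure probability}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $G$ be connected with $k\ge2$, and let $0<\epsilon<1$. Then
\[
P_f(G,\epsilon)\le1-W(G,\epsilon)^{-\min\{\beta_1,\beta_2\}},
\]
where
\[
\beta_1=\frac{-\ln(1-\epsilon)}{\ln(1+\epsilon)},\qquad
\beta_2=2\ln\frac8{1-\epsilon^\lambda}.
\]
\end{theorem}
\begin{IEEEproof}
We prove $R\ge W^{-\beta_1}$ for all connected graphs by induction on $n$. For
$n=0$, the graph is a single vertex and $R=W=1$. Otherwise choose an edge $i$.
If it is a bridge, then $R(G)=(1-\epsilon)R(G/i)$ and
$W(G)=(1+\epsilon)W(G/i)$, and the claim follows from
$(1+\epsilon)^{-\beta_1}=1-\epsilon$. If it is not a bridge, then $G/i$ and
$G-i$ are both connected. The induction hypothesis, convexity and Lemma
\ref{lem:FK} give
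\[
R(G)=(1-\epsilon)R(G/i)+\epsilon R(G-i)
\ge\bigl((1-\epsilon)W(G/i)+\epsilon W(G-i)\bigr)^{-\beta_1}
=W(G)^{-\beta_1}.
\]

For the other exponent, write $\beta_2=2t_0$, where $t_0\ge\ln8$. Note that
$2\ln2>4/3$ and $2(\ln8)(\ln2-\frac12)>0.8>(e-1)/3$. Lemmas \ref{lem:Wvar} and
\ref{lem:Rvar} therefore give
\[
\beta_2\ln W\ge\frac43t_0\bar N+\frac{e-1}3\sigma^2\ge\ln\frac1R .
\]
\end{IEEEproof}

\subsection{Lower bound on network failure probability}

\begin{theorem}[Lower bound]\label{thm:lower}
For every graph $G$ and every $0<\epsilon<1$,
\[
P_f(G,\epsilon)\ge1-W(G,\epsilon)^{-e/64}.
\]
\end{theorem}
\begin{IEEEproof}
If $G$ is unconnected, then $P_f=1$. Otherwise Lemmas \ref{lem:Philow} and
\ref{lem:Phiup} give
\[
\frac e{32}\ln W\le\Phi\le2\ln\frac1R .
\]
\end{IEEEproof}

Since $64/e<24$ and $W\ge1$, this proves (\ref{eq:main}). If
$\epsilon^\lambda\le1/2$, then $\beta_2\le2\ln16<6$, and (\ref{eq:two})
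follows.

\subsection{Consequences}

The ensemble bound of \cite{YW} can be improved by truncating $W-1$ at one
before averaging. After that, at most a constant factor remains to be gained.

\begin{corollary}
For every random graph ensemble and every $0<\epsilon<1$,
\[
\tfrac1{48}\,\E_G[\min\{1,W-1\}]\le\E_G[P_f]\le\E_G[\min\{1,W-1\}].
\]
\end{corollary}
\begin{IEEEproof}
The upper bound follows from $\I[N\ge1]\le2^N-1$ and Lemma \ref{lem:FK}. For
the lower bound, concavity of $s\mapsto s^{1/24}$ gives
$1-W^{-1/24}\ge(1-1/W)/24$, and $1-1/W\ge\min\{1,W-1\}/2$.
\end{IEEEproof}

\begin{corollary}
Let $G$ be connected with $k\ge2$, and let $0<\epsilon<1$. Then
\[
(\ln2)\bar N\le\ln W\le\frac{32}e\bar N,\qquad
\frac{1-\epsilon^\lambda}2\bar N\le\sigma^2\le58\bar N .
\]
If also $\epsilon^\lambda\le1/2$, then $\ln(1/R)$, $\ln W$, $\bar N$ and
$\sigma^2$ are within absolute constant factors of one another.
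\end{corollary}
\begin{IEEEproof}
Lemmas \ref{lem:Philow} and \ref{lem:Phiup} give $\ln W\le(32/e)\bar N$. Lemma
\ref{lem:Wvar} then gives the first and last inequalities, since
$(32/e-\ln2)/(\ln2-\frac12)<58$. The remaining inequality is in Lemma
\ref{lem:Rvar}. The final statement follows from these and (\ref{eq:two}).
\end{IEEEproof}

\section{Tightness of the bounds}\label{sec:tight}
\subsection{Trees and cycles}

Replace each edge of a tree by $\lambda$ parallel edges, and put
$\delta=\epsilon^\lambda$. Then $R=(1-\delta)^{k-1}$ and $W=(1+\delta)^{k-1}$.
For $\lambda=1$, this attains the exponent $\beta_1$. For general $\lambda$,
\[
\frac{\ln(1/R)}{\ln W}\ge\max\Bigl\{1,\ln\frac1{1-\delta}\Bigr\}
\ge\frac{\beta_2}7 .
\]
Thus $\beta_2$ is optimal within a factor of $7$ for every $\epsilon$ and
$\lambda$. In particular, the left inequality in (\ref{eq:two}) requires
$\epsilon^\lambda$ to be bounded away from one.

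For the cycle with $k$ edges and $\epsilon=2/k$, as $k\to\infty$,
\[
W=\frac{(1+\epsilon)^k+(1-\epsilon)^k}2\to\cosh2,\qquad
R=(1-\epsilon)^k+k\epsilon(1-\epsilon)^{k-1}\to3e^{-2}.
\]
Hence the exponent in Theorem \ref{thm:lower} cannot exceed
$(2-\ln3)/\ln\cosh2<0.69$.

\subsection{Graphs with equal weight distributions}

Our bounds use a single value of $W$. One might hope to find the exact exponent
of $R$ from the whole array $A_{u,v}$, but this is impossible. The generating
function of the array is the bivariate Ising polynomial, which non-isomorphic
graphs are known to share \cite{AM}. The example below is built from the
familiar pair of inequivalent $[6,3]$ codes with weight enumerator
$(1+\epsilon^2)^3$.

\begin{theorem}\label{thm:equal}
For each integer $t\ge1$, there are connected simple graphs $G_t$ and $G'_t$
with $19t+1$ vertices and $24t$ edges such that
$A_{u,v}(G_t)=A_{u,v}(G'_t)$ for all $u,v$, while
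\[
\frac{R(G'_t,\epsilon)}{R(G_t,\epsilon)}
=\Bigl(1+\frac{54\epsilon^3}{(1+5\epsilon)^3}\Bigr)^t
\qquad(0<\epsilon<1).
\]
Moreover, $R(G'_t,\epsilon)=R(G_t,\epsilon)^{c(\epsilon)}$, where
$c(\epsilon)<1$ does not depend on $t$.
\end{theorem}
\begin{IEEEproof}
We start from two multigraphs on $\{0,1,2,3\}$. Let $\Gamma$ be the path
$0,1,2,3$ with every edge doubled. Let $\Gamma'$ be the cycle $0,1,2,3,0$ with
the edge $\{1,2\}$ tripled. In both, add one loop at $0$ and one at $3$. Both
are now $4$-regular with eight edges, and their cut sizes are as follows.
\[
\begin{array}{c|ccccccc}
S&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}&\{1,2,3\}\\\hline
\Gamma&4&4&2&4&6&2&2\\
\Gamma'&4&4&2&2&6&4&2
\end{array}
\]
The pairs $(|S|,|\partial S|)$ with $0\notin S$ thus form the same multiset in
both graphs.

Replace every edge, including each loop, by a chain of three edges through two
new vertices. This gives simple graphs $G_1$ and $G'_1$ with 20 vertices and 24
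edges. Form $G_t$ and $G'_t$ by taking $t$ copies and identifying their
vertices $0$.

Consider the sum of $\xi^{|T|}\eta^{|\partial T|}$ over the vertex sets $T$ of
$G_1$ or $G'_1$ that avoid $0$. Fix $S=T\cap\{1,2,3\}$ and sum over the new
vertices. Each chain contributes a factor that depends only on how many of its
two ends lie in $S$. There are $|\partial S|$ chains with one end in $S$. By
regularity, there are $(4|S|-|\partial S|)/2$ chains with both ends in $S$. The
contribution of $S$ therefore depends only on $(|S|,|\partial S|)$, so the two
sums agree. The corresponding sums for $G_t$ and $G'_t$ are their $t$-th
powers. Sets containing $0$ are handled by complementation. Hence the arrays
$A_{u,v}$ agree.

The graph $G_1$ stays connected if and only if every chain has at most one
failed edge and the intact chains connect $\Gamma$. The same holds for $G'_1$
and $\Gamma'$. The first condition has the same probability in both graphs.
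Given that it holds, the chains are broken independently with probability
$\theta=3\epsilon/(1+2\epsilon)$. Now
\begin{align*}
R(\Gamma,\theta)&=(1-\theta^2)^3=(1-\theta)^3(1+\theta)^3,\\
R(\Gamma',\theta)&=(1-\theta)^3+3\theta(1-\theta)^2(1-\theta^3)
=(1-\theta)^3\bigl((1+\theta)^3+2\theta^3\bigr).
\end{align*}
Their ratio is $1+2(\theta/(1+\theta))^3=1+54\epsilon^3/(1+5\epsilon)^3$.
Finally, $R(G_t)=R(G_1)^t$ and $R(G'_t)=R(G'_1)^t$, which gives both claims
about the reliability.
\end{IEEEproof}

\subsection{LDGM codes with column weight 3}

Let $M$ be a binary matrix whose columns are erased independently with
probability $\epsilon$. Let $P_f(M,\epsilon)$ be the probability that its rank
over $\mathbb{F}_2$ drops. Let $W(M,\epsilon)=\sum_c\epsilon^{w_H(c)}$, where
$c$ runs over the row space and $w_H$ is the Hamming weight. For the incidence
matrix of a connected graph, these agree with the earlier definitions. The next
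theorem transfers the classical gap between cutoff rate and capacity to sparse
matrices.

\begin{theorem}\label{thm:three}
For each fixed $0<\epsilon<1$, there is a sequence of binary matrices $M_\ell$
with column weights at most $3$ (repeated columns allowed) such that
$P_f(M_\ell,\epsilon)\to0$ and $W(M_\ell,\epsilon)\to\infty$.
\end{theorem}
\begin{IEEEproof}
Since $\log_2(1+\epsilon)>\epsilon$, we can choose $\alpha$ with
$1-\log_2(1+\epsilon)<\alpha<1-\epsilon$. Let $r=\lfloor\alpha\ell\rfloor$, and
take a uniformly random binary $r\times\ell$ matrix. If $s$ columns survive,
they have rank less than $r$ with probability at most $2^{r-s}$. Also,
$s/\ell\to1-\epsilon$ in probability. Hence, for large $\ell$, we can fix
matrices $C=C_\ell$ of rank $r$ with $P_f(C,\epsilon)\to0$.

At least $2^{r-s}$ codewords vanish on the surviving columns, and the expected
number of such codewords is $W(C,\epsilon)$. Therefore
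\[
W(C,\epsilon)\ge\E[2^{r-s}]=2^r\Bigl(\frac{1+\epsilon}2\Bigr)^\ell\to\infty .
\]

We describe the columns of $M_\ell$ as linear forms in variables $m_i$ and
$g_{i,j}$, where $1\le i\le r$ and $1\le j\le\ell$. With the convention
$g_{0,j}=0$, take $\ell$ copies of each form
\begin{equation}\label{eq:forms}
g_{i,j}+g_{i-1,j}+C_{i,j}m_i,
\end{equation}
and one copy of each form $g_{r,j}$. Every column has weight at most $3$.

For each $m$, exactly one $g$ makes all the forms (\ref{eq:forms}) vanish, and
it satisfies $g_{r,j}=(mC)_j$. So $M_\ell$ has full row rank, and its row space
contains that of $C$ padded with zeros. This gives
$W(M_\ell,\epsilon)\ge W(C,\epsilon)$. If a copy of every form
(\ref{eq:forms}) survives, then the rank of $M_\ell$ drops only if the columns
of $C$ indexed by the surviving forms $g_{r,j}$ have rank less than $r$. Hence
\[
P_f(M_\ell,\epsilon)\le r\ell\epsilon^\ell+P_f(C,\epsilon)\to0 .
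\]
\end{IEEEproof}

\section{Conclusion}

We have shown that the reliability of every graph under independent edge
failures is at most $W^{-1/24}$, and that it is at least $W^{-6}$ for connected
graphs with $\epsilon^\lambda\le1/2$. This gives a quantitative form to the
link with error detection noted in \cite{YW}. Suppose that the cut space of a
connected graph is used for error detection on a binary symmetric channel with
crossover probability $\epsilon/(1+\epsilon)$. Then $1/W$ is the probability
that an accepted word is correct. When $\epsilon^\lambda\le1/2$, this
probability and the reliability are bounded by constant powers of each other.
By Theorems \ref{thm:equal} and \ref{thm:three}, a loss of a constant power is
unavoidable, and the relation does not extend to column weight 3.

We have not determined the largest $c$ for which $R\le W^{-c}$ always holds. It
lies between $e/64$ and $0.69$.

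\begin{thebibliography}{99}
\bibitem{YW} A. Yano and T. Wadayama, ``Probabilistic analysis of the network
reliability problem on a random graph ensemble,'' arXiv:1105.5903, 2011.

\bibitem{PB} J. S. Provan and M. O. Ball, ``The complexity of counting cuts and
of computing the probability that a graph is connected,'' {\em SIAM J.
Comput.}, vol. 12, pp. 777--788, 1983.

\bibitem{K99} D. R. Karger, ``A randomized fully polynomial time approximation
scheme for the all-terminal network reliability problem,'' {\em SIAM J.
Comput.}, vol. 29, pp. 492--514, 1999.

\bibitem{GJ} H. Guo and M. Jerrum, ``A polynomial-time approximation algorithm
for all-terminal network reliability,'' {\em SIAM J. Comput.}, vol. 48,
pp. 964--978, 2019.

\bibitem{HS} D. G. Harris and A. Srinivasan, ``Improved bounds and algorithms
for graph cuts and network reliability,'' {\em Random Structures Algorithms},
vol. 52, 2018; arXiv:1602.08730.

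\bibitem{K20} D. R. Karger, ``A phase transition and a quadratic time unbiased
estimator for network reliability,'' in {\em Proc. STOC}, 2020.

\bibitem{CHLP} R. Cen, W. He, J. Li, and D. Panigrahi, ``Beyond the quadratic
time barrier for network unreliability,'' in {\em Proc. SODA}, 2024;
arXiv:2304.06552.

\bibitem{Gr} G. Grimmett, {\em The Random-Cluster Model}. Springer, 2006.

\bibitem{Sa} A. Samorodnitsky, ``An upper bound on $\ell_q$ norms of noisy
functions,'' {\em IEEE Trans. Inf. Theory}, vol. 66, pp. 742--748, 2020.

\bibitem{HSS} J. H\c{a}z{\l}a, A. Samorodnitsky, and O. Sberlo, ``On codes
decoding a constant fraction of errors on the BSC,'' in {\em Proc. STOC}, 2021.

\bibitem{FK} C. M. Fortuin and P. W. Kasteleyn, ``On the random-cluster model.
I. Introduction and relation to other models,'' {\em Physica}, vol. 57,
pp. 536--564, 1972.

\bibitem{Ma} K. Marton, ``A simple proof of the blowing-up lemma,'' {\em IEEE
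Trans. Inf. Theory}, vol. 32, pp. 445--446, 1986.

\bibitem{Ha} T. E. Harris, ``A lower bound for the critical probability in a
certain percolation process,'' {\em Proc. Cambridge Philos. Soc.}, vol. 56,
pp. 13--20, 1960.

\bibitem{LP} M. V. Lomonosov and V. P. Polesskii, ``An upper bound for the
reliability of information networks,'' {\em Problems Inform. Transmission},
vol. 7, pp. 337--339, 1971.

\bibitem{Ja} S. Janson, ``Poisson approximation for large deviations,''
{\em Random Structures Algorithms}, vol. 1, pp. 221--229, 1990.

\bibitem{AM} D. Andr\'en and K. Markstr\"om, ``The bivariate Ising polynomial
of a graph,'' {\em Discrete Appl. Math.}, vol. 157, pp. 2515--2524, 2009.
\end{thebibliography}

\end{document}
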